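# A Short Convergence Analysis of Online Kernel Regression over Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the four convergence theorems of Elias, Gogineni, Martins, and Werner for online kernel regression over graphs (KRG) with random Fourier features. The theorems concern the mean and mean-squared behavior of the mini-batch gradient KRG (MGKRG) and the recursive least squares KRG (RLSKRG), for stationary data on a static graph. We measure each algorithm from its own limit rather than from the unregularized optimum. The MGKRG theorems then follow from one scalar recursion, and the RLSKRG theorems from one matrix identity. The step-size ranges and limits are the original ones, and so are the working assumptions. For the MGKRG, these are independence and, in the mean-squared analysis, neglect of terms quadratic in the step size. For the RLSKRG, they are an asymptotically deterministic sample covariance and, in the mean-squared analysis, an ergodic error term. Two examples show that the small-step and deterministic-covariance assumptions cannot simply be deleted. For independent, identically distributed (i.i.d.) data, we prove results that need neither, with a smaller step-size range for the MGKRG.**

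***Index Terms*—kernel regression on graphs, random Fourier features, stochastic gradient, recursive least squares, convergence analysis**

## I. Introduction

Kernel regression over graphs (KRG) predicts a graph signal from an arbitrary input, using a Laplacian penalty to favor smooth predictions [1]. Elias *et al.* [2] combined it with random Fourier features (RFF) [3] and obtained two online algorithms, the mini-batch gradient KRG (MGKRG) and the recursive least squares KRG (RLSKRG). Their main theoretical result is that both converge in the mean and mean-squared senses [2, Theorems 1–4]. A conference version [4] gives conditions for convergence in the mean. To our knowledge, [2] contains the only proof of all four theorems.

That proof tracks the deviation from the unregularized optimum. Since neither algorithm converges to this point in general, every recursion carries a forcing term. For a graph with $K$ nodes and $D$ features, the argument unrolls three such recursions, one of them governed by a $K^2D^2\times K^2D^2$ matrix.

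This work identifies the limits first and measures the error from them. The forcing terms disappear, and no matrix recursion has to be unrolled. We use no intermediate result of [2]. The tools are classical: principal coordinates go back to the analysis of the least-mean-squares (LMS) filter [5], and have been applied to its leaky version [6]. The eigenvalues in (3) below appear in [1] and [2]. Our contribution is to reduce all four theorems to the two identities (6) and (10).

Section II sets up the algorithms, and Section III contains the complete proof. Section IV compares it with the original. Section V, which the proof does not use, examines two approximations inherited from [2]. Section VI concludes.

Mathematical notation: $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_2$ is the spectral norm. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}(\cdot)$ and $\lambda_{\max}(\cdot)$. The $L^2$ norm of a random matrix $\mathbf X$ is $(\mathrm E\|\mathbf X\|^2)^{1/2}$.

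## II. Background and Problem Formulation

Let $\mathbf L$ be the Laplacian of an undirected graph with $K$ nodes. Fix regularization coefficients $\alpha,\beta\ge0$ and put $\mathbf M=\mathbf I_K+\beta\mathbf L$, whose eigenvalues are at least $1$. A fixed RFF map sends the $n$th input to $\mathbf z_n\in\mathbb R^D$. Its entries are cosines scaled by $\sqrt{2/D}$, so $\|\mathbf z_n\|^2\le2$. As in [2], the target $\mathbf t_n\in\mathbb R^K$ is written as

$$
\mathbf t_n=\mathbf H_{\rm o}^{\rm T}\mathbf z_n+\boldsymbol\upsilon_n,\qquad \mathrm E[\mathbf z_n\boldsymbol\upsilon_n^{\rm T}]=\mathbf 0, \tag{1}
$$

where $\mathbf H_{\rm o}$ is the optimal linear estimator and the error $\boldsymbol\upsilon_n$ has bounded second moments. Assumptions are numbered as in [2]. Two of them hold throughout:

- **A1**: The sequence $\mathbf z_n$ is wide-sense stationary, with $\mathrm E[\mathbf z_n\mathbf z_n^{\rm T}]=\mathbf R_z$.
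- **A3**: The Laplacian does not change with time.

We take $\mathbf R_z$ to be invertible, as [2] tacitly does. Nothing is lost by this. Almost surely, the features lie in the range of $\mathbf R_z$, and so do the columns of all iterates below. One may therefore work in that range, with $\mathbf H_{\rm o}$ of minimum norm.

### A. The Regression Operator

For a positive semidefinite $D\times D$ matrix $\mathbf S$, define a linear map on $D\times K$ matrices by

$$
\mathcal C_{\mathbf S}(\mathbf X)=\alpha\mathbf X+\mathbf S\mathbf X\mathbf M. \tag{2}
$$

If $\mathbf S\mathbf v=s\mathbf v$ and $\mathbf M\mathbf u=m\mathbf u$, then

$$
\mathcal C_{\mathbf S}(\mathbf v\mathbf u^{\rm T})=(\alpha+sm)\,\mathbf v\mathbf u^{\rm T}. \tag{3}
$$

Thus $\mathcal C_{\mathbf S}$ has an orthonormal eigenbasis, with eigenvalues $\alpha+sm$. We abbreviate $\mathcal C_{\mathbf R_z}$ to $\mathcal C$, and denote its eigenvalues by $c_a$, $1\le a\le KD$. They are positive. The smallest is denoted by $c_{\min}$, and the largest is

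$$
c_{\max}=\lambda_{\max}(\mathbf R_z)+\alpha+\beta\lambda_{\max}(\mathbf L)\lambda_{\max}(\mathbf R_z).
$$

### B. Online Algorithms

Let the rows of $\mathbf Z_n$ and $\mathbf T_n$ hold the $N_{\rm b}$ features and targets of the $n$th mini-batch. Put $\hat{\mathbf R}_{z,n}=\mathbf Z_n^{\rm T}\mathbf Z_n/N_{\rm b}$ and $\hat{\mathbf R}_{zt,n}=\mathbf Z_n^{\rm T}\mathbf T_n/N_{\rm b}$. The MGKRG [2, (31)] starts from $\mathbf H_1=\mathbf 0$ and iterates

$$
\mathbf H_{n+1}=\mathbf H_n-\mu\mathbf G_n,\qquad \mathbf G_n=\mathcal C_{\hat{\mathbf R}_{z,n}}(\mathbf H_n)-\hat{\mathbf R}_{zt,n}. \tag{4}
$$

The stochastic-gradient KRG is the case $N_{\rm b}=1$.

The RLSKRG requires $\alpha>0$. It is defined in [2] as the recursive solution¹ of the normal equation

$$
\mathcal C_{\mathbf S_n}(\mathbf H_n)=\sum_{i=1}^n\mathbf z_i\mathbf t_i^{\rm T},\qquad \mathbf S_n=\sum_{i=1}^n\mathbf z_i\mathbf z_i^{\rm T}. \tag{5}
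$$

> ¹To check this against [2, Algorithm 2], let $\mathbf h_n=\mathrm{vec}(\mathbf H_n)$, $\mathbf P_n=\mathbf I_K\otimes\mathbf z_n$, and $\mathbf Q_n=\mathbf M\otimes\mathbf z_n^{\rm T}$. The matrix of $\mathcal C_{\mathbf S_n}$ is $\mathbf R_n=\mathbf R_{n-1}+\mathbf P_n\mathbf Q_n$, with $\mathbf R_0=\alpha\mathbf I$. The algorithm propagates $\mathbf R_n^{-1}$ by the matrix inversion lemma. From $\mathbf h_0=\mathbf 0$, it sets $\mathbf h_n=\mathbf h_{n-1}+\boldsymbol\Gamma_n(\mathbf t_n-\mathbf Q_n\mathbf h_{n-1})$, where $\boldsymbol\Gamma_n=\mathbf R_{n-1}^{-1}\mathbf P_n(\mathbf I+\mathbf Q_n\mathbf R_{n-1}^{-1}\mathbf P_n)^{-1}$. Multiplying out gives $\mathbf R_n\boldsymbol\Gamma_n=\mathbf P_n$. Hence $\mathbf R_n\mathbf h_n=\mathbf R_{n-1}\mathbf h_{n-1}+\mathbf P_n\mathbf t_n$, which sums to (5).

## III. Convergence Analysis

The limits of the MGKRG and the RLSKRG will be, respectively,

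$$
\mathbf H_\star=\mathcal C^{-1}(\mathbf R_z\mathbf H_{\rm o})\qquad\text{and}\qquad \mathbf H_\infty=\mathbf H_{\rm o}\mathbf M^{-1}.
$$

### A. First-Order Analysis of the MGKRG

The gradient algorithm is studied under the following assumption:

- **A2**: For all large $n$, $\mathbf H_n$ is independent of $\mathbf Z_n$.

Let $\boldsymbol\Delta_n=\mathbf H_n-\mathbf H_\star$. Let $d_{n,a}$ and $g_{n,a}$ be the coordinates of $\boldsymbol\Delta_n$ and $\mathbf G_n$ in the eigenbasis of $\mathcal C$. By (1), $\mathrm E[\hat{\mathbf R}_{zt,n}]=\mathbf R_z\mathbf H_{\rm o}=\mathcal C(\mathbf H_\star)$. Hence **A2** gives $\mathrm E[\mathbf G_n]=\mathcal C(\mathrm E[\boldsymbol\Delta_n])$, and for large $n$,

$$
d_{n+1,a}=d_{n,a}-\mu g_{n,a},\qquad \mathrm E[g_{n,a}]=c_a\,\mathrm E[d_{n,a}]. \tag{6}
$$

**Theorem 1.** Under **A1**–**A3**, the MGKRG satisfies $\mathrm E[\mathbf H_n]\to\mathbf H_\star$ whenever

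$$
0<\mu<2/c_{\max}. \tag{7}
$$

*Proof.* By (6), each step multiplies $\mathrm E[d_{n,a}]$ by $1-\mu c_a\in(-1,1)$. □

*Remark 1.* The limiting bias is $\mathbf H_{\rm o}-\mathbf H_\star=\mathcal C^{-1}(\alpha\mathbf H_{\rm o}+\beta\mathbf R_z\mathbf H_{\rm o}\mathbf L)$, in agreement with [2, Remark 1].

### B. Second-Order Analysis of the MGKRG

Here **A2** is applied to the whole batch $(\mathbf Z_n,\mathbf T_n)$, as it is in [2] when the noise cross terms are discarded. The averaging in (6) then holds conditionally, that is, $\mathrm E[g_{n,a}\mid\mathbf H_n]=c_ad_{n,a}$. Multiplying two copies of (6) gives the exact identity

$$
\mathrm E[d_{n+1,a}d_{n+1,b}]=\big(1-\mu(c_a+c_b)\big)\mathrm E[d_{n,a}d_{n,b}]+\mu^2\mathrm E[g_{n,a}g_{n,b}]. \tag{8}
$$

The second-order theorem of [2] concerns the small-step model defined by the next assumption:

- **A4**: The term in $\mu^2$ is deleted from the second-moment recursion.

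The deleted term is $\mu^2$ times the second moment of $\mathbf G_n$, whichever fixed point the error is measured from. This is therefore the same truncation as in [2, (54)].²

**Theorem 2.** Under **A1**–**A4**, the second moments of $\mathbf H_{\rm o}-\mathbf H_n$ converge whenever

$$
0<\mu<1/c_{\max}. \tag{9}
$$

Their limit is $\mathbf b\mathbf b^{\rm T}$, where $\mathbf b=\mathrm{vec}(\mathbf H_{\rm o}-\mathbf H_\star)$.

*Proof.* By (8) and **A4**, each step multiplies the $(a,b)$ second moment of $\boldsymbol\Delta_n$ by $1-\mu(c_a+c_b)\in(-1,1)$. These moments therefore tend to zero, as does the mean by Theorem 1. Finally, $\mathrm{vec}(\mathbf H_{\rm o}-\mathbf H_n)=\mathbf b-\mathrm{vec}(\boldsymbol\Delta_n)$. □

> ²Expanding [2, (49)] shows that the two forcing terms in [2, (54)] should have plus signs. This does not affect the stability condition.

### C. First-Order Analysis of the RLSKRG

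In [2], $\mathbf S_n$ is replaced by $n\mathbf R_z$ for large $n$. We need only the following weaker form of that assumption, in which the replacement corresponds to $\epsilon_n=0$:

- **A5**: Almost surely, $\|\mathbf S_n/n-\mathbf R_z\|_2\le\epsilon_n$ for some deterministic sequence $\epsilon_n\to0$.

Let $\mathbf W_n=\sum_{i=1}^n\mathbf z_i\boldsymbol\upsilon_i^{\rm T}$. By (1), the right-hand side of the normal equation (5) is $\mathbf S_n\mathbf H_{\rm o}+\mathbf W_n$. Subtracting $\mathcal C_{\mathbf S_n}(\mathbf H_\infty)=\alpha\mathbf H_\infty+\mathbf S_n\mathbf H_{\rm o}$ yields

$$
\mathcal C_{\mathbf S_n}(\mathbf H_n-\mathbf H_\infty)=\mathbf W_n-\alpha\mathbf H_\infty. \tag{10}
$$

By **A5**, $n^{-1}\mathcal C_{\mathbf S_n}$ converges to the invertible map $\mathbf X\mapsto\mathbf R_z\mathbf X\mathbf M$, uniformly over outcomes. Inversion is continuous, so the inverses also converge uniformly. Since $\mathbf W_n/n$ is bounded in $L^2$, dividing (10) by $n$ gives

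$$
\mathbf H_n-\mathbf H_\infty=\mathbf R_z^{-1}(\mathbf W_n/n)\mathbf M^{-1}+o(1), \tag{11}
$$

where the remainder tends to zero in $L^2$.

**Theorem 3.** Under **A1**, **A3**, and **A5**, the RLSKRG converges in the mean, with

$$
\mathrm E[\mathbf H_{\rm o}-\mathbf H_n]\to\mathbf H_{\rm o}-\mathbf H_\infty=\beta\mathbf H_{\rm o}\mathbf L(\mathbf I_K+\beta\mathbf L)^{-1}.
$$

*Proof.* Take expectations in (11) and use $\mathrm E[\mathbf W_n]=\mathbf 0$. □

*Remark 2.* As $\alpha\to0$, $\mathcal C$ tends to $\mathbf X\mapsto\mathbf R_z\mathbf X\mathbf M$. Hence $\mathbf H_\star\to\mathbf H_\infty$, which recovers [2, Remark 2].

### D. Second-Order Analysis of the RLSKRG

In [2], joint ergodicity is invoked to replace $\mathbf W_n$ by zero for large $n$. Again, a weaker form suffices:

- **A6**: $\mathbf W_n/n\to\mathbf 0$ in $L^2$.

**Theorem 4.** Under **A1**, **A3**, **A5**, and **A6**, the RLSKRG satisfies $\mathrm E\|\mathbf H_n-\mathbf H_\infty\|^2\to0$. In particular,

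$$
\mathrm E\|\mathbf H_{\rm o}-\mathbf H_n\|^2\to\|\beta\mathbf H_{\rm o}\mathbf L(\mathbf I_K+\beta\mathbf L)^{-1}\|^2.
$$

*Proof.* Both terms on the right of (11) tend to zero in $L^2$. □

## IV. Discussion on Proof Complexity

Conditions (7) and (9) are exactly conditions (50) and (59) of [2], and the limits in Theorems 3 and 4 are those found there. The table lists the steps that have been removed.

| Theorem | Proof in [2, (48)–(73)] | Present proof |
|---|---|---|
| 1 | Forced vector recursion, unrolled into a matrix geometric series | Scalar factor $1-\mu c_a$ |
| 2 | Second vectorization, time-varying forcing, and the spectrum of a $K^2D^2\times K^2D^2$ Kronecker sum | Scalar factor $1-\mu(c_a+c_b)$ |
| 3 | Deviation recursion, unrolled, then the limit of a Kronecker quotient | Expectation of (11) |
| 4 | Three-term expansion, with each term estimated separately | Norm of (11) |

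The saving is largest for the RLSKRG. Measured from $\mathbf H_{\rm o}$, the error contains the random term $\beta\mathbf S_n\mathbf H_{\rm o}\mathbf L$, which grows with $n$ and must be balanced against the growing operator. Measured from $\mathbf H_\infty$, this term cancels for every $n$ and every realization.

## V. Discussion on Applicability

Assumptions **A4** and **A5** formalize approximations made in [2]. We now show that neither can simply be deleted, and what can be proved in their absence.

### A. The MGKRG Without A4

Condition (9) alone does not make the true second moments bounded.

*Example 1.* Take $K=D=N_{\rm b}=1$, $\alpha=0$, and $t_n=z_n$. Let the $z_n$ be i.i.d., equal to $\sqrt2$ with probability $1/4$ and to $0$ otherwise. Then (9) reads $\mu<2$. However, $\Delta_{n+1}=(1-\mu z_n^2)\Delta_n$ and $\Delta_1=-1$. Each step multiplies $\mathrm E[\Delta_n^2]$ by $\frac34+\frac14(1-2\mu)^2$, which exceeds $1$ when $\mu>1$.

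Exact mean-squared conditions for LMS depend on fourth moments [7], [8], which the bound $\|\mathbf z_n\|^2\le2$ controls. Part (a) below is a standard energy estimate (see [9] for related arguments). Part (b) uses backward iteration [10].

**Proposition 1.** Let $\bar c=\alpha+2\lambda_{\max}(\mathbf M)$ and $0<\mu<2/\bar c$. Without **A4**, the following hold.

(a) Under **A1**–**A3**, with **A2** applied to the whole batch, $\limsup_n\mathrm E\|\boldsymbol\Delta_n\|^2$ is finite, and it is $O(\mu)$ as $\mu\to0$.

(b) The first and second moments of $\mathbf H_n$ converge if the batches are i.i.d. They also converge, without **A2**, if $\alpha>0$ and the data are strictly stationary.

*Proof.* Write $\mathcal C_n=\mathcal C_{\hat{\mathbf R}_{z,n}}$. By (3), its eigenvalues lie in $[0,\bar c]$, so

$$
\|\mathcal C_n\mathbf X\|^2\le\bar c\,\langle\mathbf X,\mathcal C_n\mathbf X\rangle. \tag{12}
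$$

(a) We have $\mathbf G_n=\mathcal C_n\boldsymbol\Delta_n+\boldsymbol\Xi_n$, where $\boldsymbol\Xi_n=\mathcal C_n\mathbf H_\star-\hat{\mathbf R}_{zt,n}$ and $\sigma^2=\sup_n\mathrm E\|\boldsymbol\Xi_n\|^2<\infty$. Put $s=\sqrt{\mu\bar c/2}<1$. By convexity,

$$
\|\mathbf G_n\|^2\le\frac{\|\mathcal C_n\boldsymbol\Delta_n\|^2}{s}+\frac{\|\boldsymbol\Xi_n\|^2}{1-s}.
$$

Summing (8) over $a=b$ and using (12) and **A2**, we obtain, for large $n$,

$$
\mathrm E\|\boldsymbol\Delta_{n+1}\|^2\le\big(1-2\mu(1-s)c_{\min}\big)\mathrm E\|\boldsymbol\Delta_n\|^2+\frac{\mu^2\sigma^2}{1-s}.
$$

The factor lies in $(0,1)$, because $2\mu(1-s)c_{\min}\le4s^2(1-s)<1$. The limit superior is thus at most $\mu\sigma^2/\big(2c_{\min}(1-s)^2\big)$.

(b) Extend the stationary batch sequence to all integer times. By (4), $\mathbf H_{n+1}$ has the law of the sum of the first $n$ terms of

$$
\mu\sum_{j\ge0}(\mathcal I-\mu\mathcal C_0)\cdots(\mathcal I-\mu\mathcal C_{-j+1})\,\hat{\mathbf R}_{zt,-j},
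$$

where $\mathcal I$ is the identity and the product is empty for $j=0$. By (12),

$$
\|(\mathcal I-\mu\mathcal C_k)\mathbf X\|^2\le\|\mathbf X\|^2-\mu(2-\mu\bar c)\langle\mathbf X,\mathcal C_k\mathbf X\rangle .
$$

Each factor therefore multiplies the squared $L^2$ norm by at most $1-\mu(2-\mu\bar c)\gamma\in[0,1)$. In the i.i.d. case we take $\gamma=c_{\min}$, since each factor acts on a function of earlier batches. In the other case we take $\gamma=\alpha$. The series converges in $L^2$, and the claim follows. □

In Example 1, $2/\bar c=1$, so the constant $2$ in the numerator cannot be increased. The last case of (b) covers overlapping mini-batches, for which **A2** generally fails.

### B. The RLSKRG Without A5

Ergodicity cannot replace **A5** in Theorems 3 and 4, even for bounded data.

*Example 2.* Take $K=D=\alpha=1$ and $t_n=1$, and let $\pi_j=\frac12(2/3)^j$ for $j\ge1$. Consider a Markov chain that, from state $j$, is redrawn with probability $4^{-j}$ and otherwise stays. The redrawn state is $k$ with probability proportional to $4^{-k}\pi_k$. The chain is irreducible with stationary law $\pi$, so it is ergodic when started from $\pi$. Let $z_n=2^{-j}$ in state $j$.

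For $n=4^j$, the first $n$ states all equal $j$ with probability at least $\pi_j(1-1/n)^{n-1}\ge\pi_j/e$. On that event, (5) gives $H_n=2^{j-1}$. Since $H_n\ge0$ always, $\mathrm E[H_n]\ge(4/3)^j/(4e)$, which is unbounded in $j$.

Ergodicity does give almost-sure convergence, and independence restores convergence in $L^2$. The argument for the latter is a familiar one from random-design regression; see [11], [12] for quantitative bounds under further hypotheses.

**Proposition 2.** Without **A5** or **A6**, the following hold.

(a) If $(\mathbf z_n,\mathbf t_n)$ is strictly stationary and ergodic, then $\mathbf H_n\to\mathbf H_\infty$ almost surely.

(b) If $(\mathbf z_n,\mathbf t_n)$ is i.i.d., then $\mathrm E\|\mathbf H_n-\mathbf H_\infty\|^2=O(1/n)$. In particular, the conclusions of Theorems 3 and 4 hold.

*Proof.* By (3) and (10),

$$
\|\mathbf H_n-\mathbf H_\infty\|\le\frac{\|\mathbf W_n-\alpha\mathbf H_\infty\|}{\alpha+\lambda_{\min}(\mathbf S_n)}. \tag{13}
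$$

(a) Birkhoff's theorem states that time averages of an integrable, stationary, ergodic sequence converge almost surely to its mean. Hence $\mathbf S_n/n\to\mathbf R_z$ and $\mathbf W_n/n\to\mathbf 0$, and (13) tends to zero.

(b) Put $r=\lambda_{\min}(\mathbf R_z)$ and $p_n=\Pr\{\lambda_{\min}(\mathbf S_{n-1})<nr/2\}$. For $n\ge4$, this event forces some entry of $\mathbf S_{n-1}/(n-1)-\mathbf R_z$ to exceed $r/(3D)$ in modulus. By Hoeffding's inequality [13], an average of $k$ independent variables in $[-2,2]$ deviates from its mean by $x$ or more with probability at most $2e^{-kx^2/8}$. Thus $p_n$ decays exponentially.

Write $\mathbf W_n-\alpha\mathbf H_\infty=\sum_{i=1}^n\mathbf Y_i$, with $\mathbf Y_i=\mathbf z_i\boldsymbol\upsilon_i^{\rm T}-\alpha\mathbf H_\infty/n$. Independence and (1) give $\mathrm E\|\sum_i\mathbf Y_i\|^2=O(n)$. Let $F_n=\{\lambda_{\min}(\mathbf S_n)<nr/2\}$. For each $i$, $F_n$ is contained in the event $\{\lambda_{\min}(\mathbf S_n-\mathbf z_i\mathbf z_i^{\rm T})<nr/2\}$, which has probability $p_n$ and is independent of $\mathbf Y_i$. Apply (13) separately off and on $F_n$, using $\|\sum_i\mathbf Y_i\|^2\le n\sum_i\|\mathbf Y_i\|^2$ on $F_n$. This gives

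$$
\mathrm E\|\mathbf H_n-\mathbf H_\infty\|^2\le\frac{4\,\mathrm E\|\sum_i\mathbf Y_i\|^2}{n^2r^2}+\frac{n^2p_n\,\mathrm E\|\mathbf Y_1\|^2}{\alpha^2}=O(1/n).\qquad\square
$$

## VI. Conclusion

This paper proved the four convergence theorems of [2] under the same or weaker assumptions, with the same step-size ranges and limits. Once each algorithm is centered at its own limit, the MGKRG analysis is a scalar recursion and the RLSKRG analysis is a single subtraction in the normal equation. The same two identities give mean-squared results without the small-step and deterministic-covariance approximations, for i.i.d. batches with $\mu<2/\bar c$ and for i.i.d. samples, respectively.
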